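\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amsthm,amssymb,parskip}
\usepackage[authoryear]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Zk}{\mathbb{Z}^k}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\mle}{\hat\theta_L}
\newcommand{\nce}{\hat\theta_L^{\mathrm{NCE}}}
\newcommand{\mc}{\hat\theta_L^{\mathrm{IS}}}
\newcommand{\lNCE}{\ell_L^{\mathrm{NCE}}}
\newcommand{\lIS}{\ell_L^{\mathrm{IS}}}
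\newcommand{\oP}{o_{\P}}
\newcommand{\OP}{O_{\P}}
\newcommand{\cvd}{\stackrel{\mathcal{D}}{\rightarrow}}

\title{Maximum likelihood and noise contrastive estimation from a single Gibbs field: efficiency at almost every parameter, without mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many un-normalised models, such as Ising models and Gibbs point processes, are observed only once, on a large window. Asymptotic normality of the MLE (maximum likelihood estimator) has been established for such models under weak dependence, or for particular interactions. We show that these restrictions are unnecessary outside a null set of parameters. Take any identifiable, finite-range exponential family of lattice fields with bounded interactions, or of locally stable point processes. For Lebesgue-almost every parameter, and every stationary ergodic Gibbs measure, the likelihood given the boundary is locally asymptotically normal, and its maximiser is asymptotically normal and efficient, conditionally on the boundary. The null set cannot be removed. For lattice fields, we then study NCE (noise contrastive estimation) based on $m$ artificial copies of slowly growing blocks, simulated at a pilot estimate. At the same parameters, its asymptotic variance is $1+1/m$ times that of the MLE, and for fixed $m\ge2$ it approximates the MLE strictly better than its Monte Carlo maximum likelihood counterpart. For finite spin spaces, this gives an efficient estimator at nearly linear cost, which never simulates the whole field.
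\end{abstract}

\section{Introduction}

Consider a random field $Y=(Y_x)_{x\in\Zk}$, observed on a cube $\Lambda$ of $N$ sites and on a thin layer around it. Suppose that, given the values outside $\Lambda$, the values inside have density
\[
f_\theta(y)=\frac{\exp\{\theta^TS_\Lambda(y)\}}{\Z_\Lambda(\theta)},
\]
where $S_\Lambda$ is a sum of local interaction terms. The constant $\Z_\Lambda(\theta)$ is an integral over all the sites, and can rarely be computed. Ising and Potts models, autologistic regressions and (once space is cut into cells) Gibbs point processes are un-normalised models of this type.

Two standard ways around $\Z_\Lambda(\theta)$ rely on artificial data: MC-MLE (Monte Carlo maximum likelihood estimation; \citealp{GT92,Geyer94}) and NCE \citep{GH12}. \citet{RC18} compared them for $n$ IID data-points and $m$ artificial ones. When both samples grow at the same rate and the artificial one is IID, they proved that NCE has the smaller asymptotic variance, and that this variance is $1+n/m$ times that of the MLE for ideal noise. They also noted that models such as the Ising model have $n=1$. In that case, their results describe the distance to the MLE as $m\rightarrow\infty$, but not the distance to the true parameter.

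To treat this case, one must first understand the MLE itself as $N\rightarrow\infty$. It is consistent whether or not there is a phase transition \citep{Comets92,Gidas93,DL17}. To our knowledge, its asymptotic normality has only been obtained under further conditions. These are typically weak dependence (\citealp{Mase84,Janzura97}; for point processes, \citealp{Mase92,Jensen93}), or the special structure of an exactly solved or ferromagnetic model \citep{Pickard87,Newman80}. By contrast, the pseudo-likelihood estimator of \citet{Besag75} is asymptotically normal without mixing \citep{GK92,JK94,CJ98}, but it is in general inefficient. For a general model with strong interactions, the benchmark against which all these methods should be measured has thus been missing.

This paper has two objectives. The first is to supply the benchmark. For identifiable finite-range models, either on the lattice with bounded interactions or in the continuum under local stability, we prove the following at Lebesgue-almost every $\theta$. Under every stationary ergodic Gibbs measure, the likelihood given the boundary is locally asymptotically normal, and the MLE is asymptotically normal and conditionally efficient (Theorems \ref{thm:mle} and \ref{thm:eff}). We use no mixing condition, no uniqueness of the Gibbs measure and no correlation inequality. The second objective is to attain the benchmark cheaply. For lattice fields, we show that a blockwise NCE obeys a $1+1/m$ law, and improves on blockwise MC-MLE (Theorems \ref{thm:nce} and \ref{thm:cmp}).

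The first result rests on a simple inequality. The pressure $p(\theta)=\lim N^{-1}\log\Z_\Lambda(\theta)$ is convex, hence twice differentiable almost everywhere. A classical way to prove a CLT (central limit theorem) is to expand $\log\Z_\Lambda$ at scale $N^{-1/2}$; see e.g.\ \citet{Ellis85}. However, $\log\Z_\Lambda$ and $Np$ differ by a boundary term, which may be of order $N^{1-1/k}$, whereas the quantity of interest is of order one. We show that, when the boundary is drawn from the field itself, second differences of $\log\Z_\Lambda$ are bounded on average by those of $p$, \emph{with no additive boundary term} (Theorem \ref{thm:ineq}).

Several ingredients are borrowed. Conditioning on a grid to make blocks independent is the coding method of \citet{Besag74}. Quantities conditioned on the outside of a region appear in the inner variational principle of \citet{FS77}. \citet{Newman80} derives a CLT from a finite susceptibility by means of blocks, with the FKG inequalities in the role played here by conditional independence. Block likelihoods were used by \citet{HO02}. Our NCE objective is the ranking objective studied for IID data by \citet{MC18}; see \citet{BCRW14} for a logistic method for point processes.

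Section \ref{sec:setup} describes the models. Section \ref{sec:mle} studies the MLE, and Section \ref{sec:nce} its Monte Carlo approximations. Section \ref{sec:ex} gives examples, and Section \ref{sec:concl} concludes. The proofs are in the appendix.

\section{Set-up and notations\label{sec:setup}}

The variables $Y_x$ take values in a standard Borel space $\X$, equipped with a probability measure $\mu$. We allow for an observed field of covariates $W=(W_x)_{x\in\Zk}$, whose law is fixed throughout. Distances on $\Zk$ refer to the supremum norm. We fix a range $r\ge1$, and call sets of sites \emph{separated} if any two of them are at distance greater than $r$. We write $\Lambda_b=\{1,\ldots,b\}^k$, $\Lambda=\Lambda_L$ and $N=L^k$. Unless stated otherwise, limits are taken as $L\rightarrow\infty$.

A model assigns to each finite $B\subset\Zk$ an $\R^d$-valued measurable function $S_B$ of $(W,Y)$. We require that:
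\begin{itemize}
\item the family $(S_B)$ commutes with shifts, and $S_B$ involves only the sites within distance $r$ of $B$;
\item if $B_1,\ldots,B_J$ are separated subsets of $B$, then $S_B-\sum_iS_{B_i}$ does not depend on the values of $Y$ in $\bigcup_iB_i$.
\end{itemize}
Holding $W$ and $Y_{B^c}$ fixed, define
\[
P_{B,\theta}(\mathrm{d}y_B)=\frac{\exp\{\theta^TS_B\}}{\Z_B(\theta)}\,\mu^{\otimes B}(\mathrm{d}y_B),\qquad\theta\in\Theta,
\]
where $\Theta\subset\R^d$ is an open convex set on which the constants $\Z_B(\theta)$ are finite. We have two classes in mind.

\textbf{Bounded lattice models.} Let $s_0$ be a bounded function of $(W,Y)$ on $\{0,\ldots,r\}^k$, and let $s_x$ be its shift by $x$. Then $S_B$ is the sum of the $s_x$ for which $x+\{0,\ldots,r\}^k$ meets $B$, and $\Theta=\R^d$.

\textbf{Locally stable point processes.} Here there are no covariates, $Y_x$ is the configuration of points in the cell $x+[0,1)^k$, and $\mu$ is the law of a unit-rate Poisson process on a cell. Let $T$ be a translation-invariant statistic of finite configurations, with $T(\emptyset)=0$. We assume that the increment $T(y\cup\{u\})-T(y)$ depends only on the points of $y$ within distance $r$ of $u$, and that
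\[
\sup_{y,u}\ \theta^T\{T(y\cup\{u\})-T(y)\}<+\infty\qquad\text{for each }\theta\in\Theta.
\]
Then $S_B$ is the sum of the increments obtained by adding the points in the cells of $B$, one at a time, to the points outside.

Let $\F_B=\sigma(W,Y_{B^c})$. Our assumption on the data is the following.
\begin{description}
\item[(X1)] The pair $(W,Y)$ is stationary and ergodic under the shifts of $\Zk$. For every finite $B$, the law of $Y_B$ given $\F_B$ is $P_{B,\ts}$.
\end{description}
Several laws, or phases, may satisfy (X1) for the same $\ts$. Our results apply to each of them. (Without covariates, every stationary Gibbs measure is a mixture of such laws; see \citealp{Georgii11}, Chapter 14.)

We write $\E_B$ for expectation given $\F_B$, and set
\[
\bar S_B=S_B-\E_B[S_B],\qquad\Sig_B=\E_B[\bar S_B\bar S_B^T],\qquad K_B(\delta)=\log\E_B\big[e^{\delta^T\bar S_B}\big].
\]
Note that $K_B\ge0$ by Jensen's inequality. We make two assumptions on the model.
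\begin{description}
\item[(H1)] There is a function $p:\Theta\rightarrow\R$, the pressure, with the following property. For every $\ts\in\Theta$, every law satisfying (X1) and every $\theta\in\Theta$, the variable $\log\Z_\Lambda(\theta)$ is integrable, and $N^{-1}\E[\log\Z_\Lambda(\theta)]\rightarrow p(\theta)$.
\item[(H2)] For each $u\ne0$, there is a side $b$ such that $\P(u^T\Sig_{\Lambda_b}u>0)>0$.
\end{description}
Assumption (H2) is identifiability: if it fails, then $\ts$ and $\ts+\varepsilon u$ define the same conditional laws on all cubes, for small $\varepsilon$. Assumption (H1) is automatic for our two classes, as the next (classical) result shows.

\begin{prop}\label{prop:pressure}
Bounded lattice models and locally stable point processes satisfy (H1).
\end{prop}

The log-likelihood given the boundary is the concave function
\[
\ell_L(\theta)=\theta^TS_\Lambda-\log\Z_\Lambda(\theta),
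\]
and the MLE $\mle$ is any maximiser over $\Theta$. Estimators are defined arbitrarily when no maximiser exists. The symbol $\preccurlyeq$ stands for the Loewner order.

\section{Asymptotics of the MLE\label{sec:mle}}

\subsection{Regular parameters and Fisher information}

Define
\[
D(\delta)=p(\ts+\delta)+p(\ts-\delta)-2p(\ts).
\]
We call $\ts$ \emph{regular} if $D(\delta)=O(|\delta|^2)$ as $\delta\rightarrow0$. This is a condition on one deterministic function at one point, and it does not depend on the phase.

The pressure is a limit of convex functions, hence convex. By Alexandrov's theorem \citep[Section 6.4]{EG92}, a convex function has a second-order Taylor expansion at almost every point. Consequently, \emph{Lebesgue-almost every $\ts\in\Theta$ is regular}.

Let $\I_b=(b+r)^{-k}\,\E[\Sig_{\Lambda_b}]$.

\begin{thm}\label{thm:ineq}
Under assumptions (X1) and (H1), for every side $b$ and every $\delta$ such that $\ts\pm\delta\in\Theta$,
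\begin{equation}\label{eq:key}
\E\big[K_{\Lambda_b}(\delta)+K_{\Lambda_b}(-\delta)\big]\le(b+r)^kD(\delta).
\end{equation}
If $\ts$ is regular, then $\I_b$ converges as $b\rightarrow\infty$ to a finite matrix $\I$, and $\I_b\preccurlyeq\I$ for all $b$. This matrix is positive definite under (H2). If $p$ has a second-order expansion at $\ts$, then $\I\preccurlyeq\nabla^2p(\ts)$.
\end{thm}

The matrix $\I$ is the Fisher information per site. It may depend on the phase, and we neither need nor claim that it equals $\nabla^2p(\ts)$.

Since $K_\Lambda(\delta)$ is the Kullback--Leibler divergence of $P_{\Lambda,\ts}$ from $P_{\Lambda,\ts+\delta}$, inequality \eqref{eq:key} says that, at a regular point, parameters at distance $O(N^{-1/2})$ remain at bounded divergence. This is the fact that replaces mixing.

\subsection{Asymptotic normality}

Let $\Delta_L=N^{-1/2}\bar S_\Lambda$ be the normalised score.

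\begin{thm}\label{thm:mle}
Assume (X1), (H1) and (H2), and let $\ts$ be regular. Then the law of $\Delta_L$ given $\F_\Lambda$ converges weakly, in probability, to $\N_d(0,\I)$, and for every $M>0$,
\begin{equation}\label{eq:lan}
\sup_{|t|\le M}\Big|\ell_L\big(\ts+t/\sqrt N\big)-\ell_L(\ts)-t^T\Delta_L+\tfrac12t^T\I t\Big|=\oP(1).
\end{equation}
The MLE exists with probability tending to one, and
\[
\sqrt N(\mle-\ts)=\I^{-1}\Delta_L+\oP(1)\cvd\N_d(0,\I^{-1}),\qquad2\big\{\ell_L(\mle)-\ell_L(\ts)\big\}\cvd\chi^2_d.
\]
\end{thm}

In particular, for an identifiable model of either class, there is a single Lebesgue-null set of parameters outside which these conclusions hold in every phase.

Some exceptional set is unavoidable. The next result is in line with the atypical behaviour of the MLE at first-order transitions discussed by \citet{Gidas93}.

\begin{prop}\label{prop:fail}
Consider a bounded lattice model without covariates, with $k=2$. Assume (X1), and suppose that $p$ is not differentiable at $\ts$. If $\mle$ maximises $\ell_L$ with probability tending to one, then $\sqrt N(\mle-\ts)$ does not converge to a non-degenerate Gaussian law.
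\end{prop}

\subsection{Efficiency}

Let $w:\R^d\rightarrow[0,\infty)$ be a bounded continuous loss, with convex and symmetric sub-level sets. Let $\rho^\star$ be its expectation under $\N_d(0,\I^{-1})$. For a possibly randomised estimator $\tilde\theta_L$, define the conditional risk $\rho_L(\tilde\theta_L,t)$ as the expectation of $w\big(\sqrt N(\tilde\theta_L-\ts)-t\big)$ when $Y_\Lambda$ is drawn from $P_{\Lambda,\ts+t/\sqrt N}$, the covariates and the boundary being held fixed.

\begin{thm}\label{thm:eff}
Under the assumptions of Theorem \ref{thm:mle}, for any sequence of estimators, any $\varepsilon>0$, and any $M_L\rightarrow\infty$ with $M_L=o(\sqrt N)$,
\[
\P\Big(\sup_{|t|\le M_L}\rho_L(\tilde\theta_L,t)\ge\rho^\star-\varepsilon\Big)\rightarrow1.
\]
The MLE attains this bound: for every $M>0$, $\sup_{|t|\le M}|\rho_L(\mle,t)-\rho^\star|=\oP(1)$.
\end{thm}

Efficiency is thus meant conditionally on the boundary. We make no claim about procedures that would also exploit the way the law of the boundary layer depends on $\theta$.

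\section{Asymptotics of the Monte Carlo estimators\label{sec:nce}}

In this section we consider bounded lattice models. The MLE is intractable, and simulating the whole field may be very slow at low temperature. We show that simulating small blocks is enough.

\subsection{Blockwise estimators}

For a side $b\le L$, the \emph{blocks} $B_1,\ldots,B_J$ are the cubes $\Lambda_b+x$, $x\in(b+r)\Zk$, that are contained in $\Lambda$. They are separated, and $J=\lfloor(L+r)/(b+r)\rfloor^k$.

Let $\psi$ be a pilot estimate. Given the data, draw independently $m$ artificial configurations from each $P_{B_i,\psi}$. Let $T_{i0}$ be the observed value of $S_{B_i}$, and let $T_{i1},\ldots,T_{im}$ be its values at the artificial configurations. The estimators $\nce$ and $\mc$ maximise respectively
\begin{align*}
\lNCE(\theta)&=\sum_{i=1}^J\Big[(\theta-\psi)^TT_{i0}-\log\sum_{j=0}^me^{(\theta-\psi)^TT_{ij}}\Big],\\
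\lIS(\theta)&=\sum_{i=1}^J\Big[(\theta-\psi)^TT_{i0}-\log\Big\{\frac1m\sum_{j=1}^me^{(\theta-\psi)^TT_{ij}}\Big\}\Big].
\end{align*}
The first function is the log-likelihood of a conditional logistic regression, which tries to recognise the actual configuration of each block among $m+1$ candidates. The second replaces each normalising constant by an importance sampling estimate. We assume:
\begin{description}
\item[(G1)] The side $b=b_L$ is such that $b\rightarrow\infty$ and $b=o(L^{1/4})$. The number $m\ge1$ is either fixed or tends to infinity; in the latter case, $1/m$ is read as $0$ in limits. The pilot is a function of the data, and $\sqrt N(\psi-\ts)=\OP(1)$.
\end{description}

A block pseudo-likelihood provides such a pilot. (Side $a=1$ corresponds to the usual pseudo-likelihood.)

\begin{prop}\label{prop:pilot}
For a bounded lattice model satisfying (X1) and (H2), there is a side $a$ such that $\I_a$ is positive definite. For any such $a$, the maximiser $\psi$ of $\sum_C\{\theta^TS_C-\log\Z_C(\theta)\}$, where $C$ ranges over the translates of $\Lambda_a$ in $\Lambda$, satisfies $\sqrt N(\psi-\ts)=\OP(1)$.
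\end{prop}

\subsection{Overall error}

\begin{thm}\label{thm:nce}
Consider a bounded lattice model, under assumptions (X1), (H2) and (G1). For every $\ts$, regular or not, $\nce$ exists with probability tending to one, $\sqrt N(\nce-\ts)=\OP(1)$, and
\[
(\nce-\ts)^T\big\{-\nabla^2\lNCE(\nce)\big\}(\nce-\ts)\cvd\chi^2_d.
\]
If $\ts$ is regular, then
\[
\sqrt N(\nce-\ts)\cvd\N_d\big(0,(1+m^{-1})\,\I^{-1}\big).
\]
\end{thm}

The last statement is the counterpart, for one observation of a dependent field, of Proposition 4 of \citet{RC18}. The first one shows that the Wald regions returned by the logistic regression are asymptotically valid even at the exceptional parameters, including those of Proposition \ref{prop:fail}.

\subsection{Monte Carlo error, comparison with MC-MLE}

\begin{thm}\label{thm:cmp}
Under the assumptions of Theorem \ref{thm:nce}, let $\ts$ be regular.
\begin{enumerate}
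\item If $m\rightarrow\infty$, then $\sqrt N(\nce-\mle)=\oP(1)$.
\item If $m$ is fixed, the law of $\sqrt N(\nce-\mle)$ given the data converges weakly, in probability, to $\N_d(0,m^{-1}\I^{-1})$.
\item If $m\ge2$ is fixed, $\mc$ exists with probability tending to one, and
\[
\mc-\mle=\frac{m}{m-1}\big(\nce-\mle\big)+\frac{1}{m-1}\big(\mle-\psi\big)+\oP(N^{-1/2}).
\]
\end{enumerate}
\end{thm}

For fixed $m$, NCE is therefore strictly the better approximation of the MLE. The Monte Carlo variance of MC-MLE is larger by a factor $m^2/(m-1)^2$, and MC-MLE retains a part of the error of the pilot, which NCE removes.

By the first statement and contiguity, NCE attains the bound of Theorem \ref{thm:eff} when $m\rightarrow\infty$. The proof shows that, at a regular parameter, one Newton step from $\psi$ may replace the maximisation. If $\X$ is finite, the blocks may be simulated by enumeration, and the simulation and the Newton step take $O(Nm|\X|^{b^k})$ operations in total. Since $b$ and $m$ may grow arbitrarily slowly, this cost is as close to linear as we wish. The pilot only requires the maximisation of a concave function of $d$ variables, whose evaluation costs $O(N)$. One may also simulate the blocks by MCMC, provided the total variation errors of the $Jm$ draws sum to $\oP(1)$.

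\section{Examples\label{sec:ex}}

\textbf{Ising and Potts models.} Take the interaction strength $\beta$ as the only parameter. Theorems \ref{thm:mle} to \ref{thm:cmp} apply for almost every $\beta$, in every dimension, for any number of colours, and for both signs of the interaction. Coexistence of phases is no obstacle, since regularity refers only to the pressure of the family being fitted.

For the planar zero-field Ising model, the formula of \citet{Onsager44} shows that every $\beta$ with $|\beta|\ne\beta_c$ is regular. If the external field is added as a second parameter, the points with zero field and $\beta>\beta_c$ fall under Proposition \ref{prop:fail}.

\textbf{Disordered models.} Let $\X=\{-1,1\}$ and $s_0=\sum_{j=1}^kW_{0,j}Y_0Y_{e_j}$, where $e_1,\ldots,e_k$ is the canonical basis, and the couplings $W_{x,j}$ are observed, IID, bounded and not identically zero. This is the Edwards--Anderson spin glass. The same theorems apply at almost every temperature, to any law satisfying (X1), although no description of the low-temperature phases is used. Identifiable autologistic regressions with bounded stationary covariates are covered in the same way.

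\textbf{Point processes.} For the Strauss process, $T$ consists of the number of points and the number of close pairs, and $\Theta=\R\times(-\infty,0)$. For the area-interaction process, $T$ consists of the number of points and the volume of a union of balls of fixed radius centred on them, and $\Theta=\R^2$. Theorems \ref{thm:mle} and \ref{thm:eff} apply at almost every parameter of both models, with no restriction to small activities.

\section{Conclusion\label{sec:concl}}

We draw three conclusions for identifiable finite-range models, observed once in a stationary ergodic phase. (a) For bounded lattice models and locally stable point processes, the classical theory of the MLE holds at almost every parameter, conditionally on the boundary, whatever the strength of the dependence. (b) For bounded lattice models, the intractable constant costs no asymptotic efficiency at these parameters, because blockwise NCE recovers the MLE from local simulations. (c) With a fixed number of artificial copies, NCE does so more accurately than MC-MLE.

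Several questions remain open. We give no rate for the convergence of $\I_b$, hence no rule for choosing $b$ in practice. We do not determine the limit law of the MLE at non-regular parameters. Finally, our argument uses that the boundary comes from a stationary field, so it does not cover the MLE of a finite-volume model with free or periodic boundary conditions.

\appendix
\section{Proofs}

\subsection{Technical lemmas}

The first lemma decomposes the score along separated sets.

\begin{lem}\label{lem:dec}
Assume (X1). Let $B_1,\ldots,B_J$ be separated subsets of a finite set $B$, and let $\G=\F_{B_1\cup\cdots\cup B_J}$. Given $\G$, the $Y_{B_i}$ are independent, with laws $P_{B_i,\ts}$. The vector $R=\bar S_B-\sum_i\bar S_{B_i}$ is $\G$-measurable, and for $\ts+\delta\in\Theta$,
\begin{equation}\label{eq:super}
\Sig_B=\E_B\Big[\sum_i\Sig_{B_i}\Big]+\E_B[RR^T],\qquad K_B(\delta)\ge\E_B\Big[\sum_iK_{B_i}(\delta)\Big].
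\end{equation}
\end{lem}

\begin{proof}
The law of $Y_{B_i}$ given $\G$ and all the other $Y_{B_j}$ is $P_{B_i,\ts}$. This kernel involves only sites within distance $r$ of $B_i$, so it is $\G$-measurable. This proves the first claim. Each $\E_{B_i}[S_{B_i}]$ is $\G$-measurable for the same reason. So are $S_B-\sum_iS_{B_i}$ and, since $\F_B\subset\G$, $\E_B[S_B]$. Hence $R$ is $\G$-measurable.

Now work under $P_{B,\ts}$, for which $S_B$ has exponential moments because $\Theta$ is open. Given $\G$, the $\bar S_{B_i}$ are independent and centred. Thus $R$ is the conditional mean of $\bar S_B$ given $\G$, and $\E_B[R]=0$. The first part of \eqref{eq:super} is the law of total variance. For the second part, conditional independence and Jensen's inequality give
\[
K_B(\delta)=\log\E_B\Big[\exp\Big\{\sum_iK_{B_i}(\delta)+\delta^TR\Big\}\Big]\ge\E_B\Big[\sum_iK_{B_i}(\delta)\Big].\qedhere
\]
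\end{proof}

In the rest of the appendix, $B_1,\ldots,B_J$ are the blocks of side $b$ defined in Section \ref{sec:nce} (the definition makes sense for any model), $\G$ is the corresponding $\sigma$-field, and
\[
A_L=\frac1{\sqrt N}\sum_{i=1}^J\bar S_{B_i},\qquad\V_L=\frac1N\sum_{i=1}^J\Sig_{B_i}.
\]
Given $\G$, the vector $A_L$ is a sum of independent centred terms, with covariance $\V_L$.

The second lemma shows that large blocks carry nearly all the information. Its part (ii) uses Theorem \ref{thm:ineq}, whose proof relies only on Lemma \ref{lem:dec}.

\begin{lem}\label{lem:blocks}
Assume (X1) and (H2), and that $\I_a$ is finite for all $a$. Let $b\rightarrow\infty$ with $b=o(L)$.
\begin{enumerate}
\item[(i)] Some $\I_a$ is positive definite, and $\P(\V_L\succcurlyeq c\,\Id)\rightarrow1$ for some $c>0$.
\item[(ii)] If (H1) holds and $\ts$ is regular, then $\E\|\V_L-\I\|\rightarrow0$ and $\E|\Delta_L-A_L|^2\rightarrow0$.
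\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{eq:super} with a single subset, $\E[\Sig_{\Lambda_a}]$ is non-decreasing in $a$. The null spaces of these matrices are therefore nested, and their intersection is $\{0\}$ by (H2). Hence $\I_a$ is positive definite for $a$ large enough.

Fix any $a$. The $(b-a+1)^k$ translates of $\Lambda_a$ contained in $B_i$ split into $(a+r)^k$ separated families, according to their position modulo $a+r$. Apply \eqref{eq:super} to each family, and average over the families:
\[
\Sig_{B_i}\succcurlyeq\frac1{(a+r)^k}\,\E_{B_i}\Big[\sum_{x:\,\Lambda_a+x\subset B_i}\Sig_{\Lambda_a+x}\Big]=:(b-a+1)^k(\I_a+\eta_i).
\]
By stationarity, $\E\|\eta_i\|$ does not depend on $i$. It tends to zero as $b\rightarrow\infty$, by the mean ergodic theorem and because $\E_{B_i}$ is a contraction of $L^1$. Since $J(b-a+1)^k/N\rightarrow1$, summing over $i$ gives
\begin{equation}\label{eq:lower}
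\V_L\succcurlyeq\I_a+\zeta_L,\qquad\E\|\zeta_L\|\rightarrow0.
\end{equation}
This proves (i).

For (ii), we have $\E[\V_L]=N^{-1}J(b+r)^k\I_b\rightarrow\I$ by Theorem \ref{thm:ineq}. The matrix $\V_L-\I_a-\zeta_L$ is positive semi-definite, so its operator norm is at most its trace. The expectation of this trace tends to $\tr(\I-\I_a)$. Hence $\limsup\E\|\V_L-\I\|\le2\tr(\I-\I_a)$, and we let $a\rightarrow\infty$. Finally, by \eqref{eq:super},
\[
\E|\Delta_L-A_L|^2=N^{-1}\E|R|^2=(1+r/L)^k\tr\I_L-\tr\E[\V_L]\rightarrow0.\qedhere
\]
\end{proof}

The third lemma is a standard argument for concave objectives \citep{Pollard91}, in a form that allows the curvature to diverge.

\begin{lem}\label{lem:concave}
Let $F_L:\R^d\rightarrow[-\infty,\infty)$ be random concave functions, and let $Q_L(t)=t^Tu_L-\frac12t^T\mathbf H_Lt$. Suppose that $\P(\mathbf H_L\succcurlyeq c\,\Id)\rightarrow1$ for some $c>0$, that $t_L=\mathbf H_L^{-1}u_L=\OP(1)$, and that $\sup_{|t|\le M}|F_L-Q_L|=\oP(1)$ for every $M$. Then $F_L$ has a maximiser with probability tending to one, and any maximiser $\hat t_L$ satisfies $\mathbf H_L^{1/2}(\hat t_L-t_L)=\oP(1)$.
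\end{lem}

\begin{proof}
Let $\eta=\sup_{|t|\le M}|F_L-Q_L|$. Work on the event where $|t_L|\le M-2$, $\mathbf H_L\succcurlyeq c\,\Id$ and $\eta<c/4$. Its probability is eventually close to one if $M$ is large. When $|t-t_L|=1$, we have $F_L(t)\le F_L(t_L)-c/2+2\eta<F_L(t_L)$. By concavity, the maximum is attained, and only inside that sphere. Then $Q_L(\hat t_L)\ge Q_L(t_L)-2\eta$, that is, $|\mathbf H_L^{1/2}(\hat t_L-t_L)|^2\le4\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ineq}}

Let $q_b(\delta)$ be the left hand side of \eqref{eq:key}. We have
\[
K_B(\delta)=\log\Z_B(\ts+\delta)-\log\Z_B(\ts)-\delta^T\E_B[S_B].
\]
The linear terms cancel in $K_B(\delta)+K_B(-\delta)$, so (H1) gives $q_L(\delta)/L^k\rightarrow D(\delta)$. Now apply Lemma \ref{lem:dec} to the blocks of a fixed side $b$ in $\Lambda_L$, and take expectations. By stationarity,
\[
q_L(\delta)\ge\Big\lfloor\frac{L+r}{b+r}\Big\rfloor^kq_b(\delta),\qquad\E[\Sig_{\Lambda_L}]\succcurlyeq\Big\lfloor\frac{L+r}{b+r}\Big\rfloor^k\E[\Sig_{\Lambda_b}].
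\]
Dividing the first inequality by $L^k$ and letting $L\rightarrow\infty$ proves \eqref{eq:key}.

Let $\ts$ be regular, and let $u\in\R^d$. As $\varepsilon\rightarrow0$, the non-negative variable $\varepsilon^{-2}\{K_{\Lambda_b}(\varepsilon u)+K_{\Lambda_b}(-\varepsilon u)\}$ tends to $u^T\Sig_{\Lambda_b}u$. Fatou's lemma and \eqref{eq:key} yield
\begin{equation}\label{eq:fatou}
u^T\I_bu\le\liminf_{\varepsilon\rightarrow0}\varepsilon^{-2}D(\varepsilon u)<+\infty\qquad\text{for all }b.
\end{equation}
The second inequality above gives $\liminf_Lu^T\I_Lu\ge u^T\I_bu$ for every $b$. Hence $u^T\I_Lu$ converges to $\sup_bu^T\I_bu$, which is finite. By polarisation, $\I_L$ converges to a matrix $\I\succcurlyeq\I_b$.

Under (H2), this supremum is positive for each $u\ne0$. If $p$ has a second-order expansion at $\ts$, the limit in \eqref{eq:fatou} is $u^T\nabla^2p(\ts)u$, which proves the last claim.

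\subsection{Proof of Theorem \ref{thm:mle}}

\textbf{Conditional CLT.} By Theorem \ref{thm:ineq}, $\bar S_{\Lambda_b}$ is square integrable for each $b$. By a diagonal argument, we may choose $b\rightarrow\infty$, $b=o(L)$, so slowly that
\[
\E\Big[|\bar S_{\Lambda_b}|^2\,\mathbf 1\{|\bar S_{\Lambda_b}|>N^{1/4}\}\Big]\rightarrow0.
\]
Since $J\le N$, the sum $N^{-1}\sum_i\E\big[|\bar S_{B_i}|^2\mathbf 1\{|\bar S_{B_i}|>N^{1/4}\}\mid\G\big]$ tends to zero in $L^1$. Moreover, $\V_L\rightarrow\I$ in $L^1$ by Lemma \ref{lem:blocks}.

Every subsequence has a further subsequence along which both convergences are almost sure. Along it, the Lindeberg--Feller theorem applies to the law of $A_L$ given $\G$, for almost every realisation. Thus, if $\xi\sim\N_d(0,\I)$ and $g$ is bounded and Lipschitz, $\E[g(A_L)\mid\G]\rightarrow\E[g(\xi)]$ in probability, hence in $L^1$. Since $\F_\Lambda\subset\G$,
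\begin{equation}\label{eq:cclt}
\E\big|\E_\Lambda[g(\Delta_L)]-\E[g(\xi)]\big|\le\mathrm{Lip}(g)\,\E|\Delta_L-A_L|+\E\big|\E[g(A_L)\mid\G]-\E[g(\xi)]\big|\rightarrow0,
\end{equation}
by Lemma \ref{lem:blocks} again. This is the first claim.

\textbf{Laplace transform.} Fix $t\in\R^d$. By \eqref{eq:key} and regularity,
\[
0\le\E\big[K_\Lambda(2t/\sqrt N)\big]\le(L+r)^kD(2t/\sqrt N)=O(1).
\]
Hence $\E_\Lambda[e^{2t^T\Delta_L}]=\exp\{K_\Lambda(2t/\sqrt N)\}=\OP(1)$. For $\kappa>0$, the function $g_\kappa(z)=\min(e^{t^Tz},\kappa)$ is bounded and Lipschitz, and
\[
0\le\E_\Lambda\big[e^{t^T\Delta_L}\big]-\E_\Lambda\big[g_\kappa(\Delta_L)\big]\le\kappa^{-1}\E_\Lambda\big[e^{2t^T\Delta_L}\big].
\]
Apply \eqref{eq:cclt} to $g_\kappa$, then let $\kappa\rightarrow\infty$. We obtain $\E_\Lambda[e^{t^T\Delta_L}]\rightarrow\E[e^{t^T\xi}]$ in probability, that is,
\begin{equation}\label{eq:cgf}
K_\Lambda(t/\sqrt N)=\tfrac12t^T\I t+\oP(1).
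\end{equation}
For convex functions, pointwise convergence in probability implies uniform convergence in probability on compact sets \citep[convexity lemma]{Pollard91}. So \eqref{eq:cgf} holds uniformly over $|t|\le M$.

\textbf{Conclusion.} We have the identity
\[
\ell_L(\ts+t/\sqrt N)-\ell_L(\ts)=t^T\Delta_L-K_\Lambda(t/\sqrt N),
\]
and \eqref{eq:lan} follows. Extend $\ell_L$ by $-\infty$ outside $\Theta$. Lemma \ref{lem:concave}, with $u_L=\Delta_L$ and $\mathbf H_L=\I$, gives the existence and the expansion of $\mle$. Substituting this expansion into \eqref{eq:lan} gives
\[
2\{\ell_L(\mle)-\ell_L(\ts)\}=\Delta_L^T\I^{-1}\Delta_L+\oP(1)\cvd\chi^2_d.
\]

\subsection{Proof of Theorem \ref{thm:eff}}

It is enough to prove both claims along a further subsequence of an arbitrary subsequence. By the proof of Theorem \ref{thm:mle} and a diagonal argument, we may choose it so that, almost surely:
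\begin{itemize}
\item the law of $\Delta_L$ under $P_{\Lambda,\ts}$ converges to $\N_d(0,\I)$;
\item $K_\Lambda(t/\sqrt N)\rightarrow\frac12t^T\I t$, uniformly on compact sets;
\item $\sqrt N(\mle-\ts)-\I^{-1}\Delta_L$ tends to zero in $P_{\Lambda,\ts}$-probability.
\end{itemize}
Fix such a realisation. It defines a deterministic sequence of experiments $(P_{\Lambda,\ts+t/\sqrt N})_t$, which is locally asymptotically normal with information $\I$.

For such a sequence, the H\'ajek--Le Cam theorem \citep[Theorem 3.11.5]{VW96} states that any estimators satisfy
\[
\sup_{H}\ \liminf_L\ \max_{t\in H}\rho_L(\tilde\theta_L,t)\ge\rho^\star,
\]
where $H$ ranges over the finite subsets of $\R^d$. Each $H$ is eventually contained in $\{|t|\le M_L\}$, so the first claim follows.

Next, let $t_L\rightarrow t$. Le Cam's third lemma shows that $\Delta_L$ converges in law to $\N_d(\I t,\I)$ under $P_{\Lambda,\ts+t_L/\sqrt N}$. By contiguity, the expansion of $\mle$ remains valid under these laws. Hence $\sqrt N(\mle-\ts)-t_L$ converges to $\N_d(0,\I^{-1})$, and $\rho_L(\mle,t_L)\rightarrow\rho^\star$. This holds for every convergent sequence $t_L$, which proves the second claim.

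\subsection{Proof of Theorems \ref{thm:nce} and \ref{thm:cmp}}

Let $v=b^k$ and $\varepsilon_L=v^2/\sqrt N$. Then $J\le N/v$, and $\varepsilon_L\rightarrow0$ by (G1). All the $T_{ij}$ are $O(v)$, and all bounds below are uniform in $i$ and $m$. We write $z^{\otimes2}=zz^T$. By Lemma \ref{lem:blocks}(i), $\V_L^{-1}$ is bounded with probability tending to one.

\textbf{Effect of the pilot.} Let $e_i(\theta)$ and $\Sig_i(\theta)$ be the mean and covariance of $S_{B_i}$ under $P_{B_i,\theta}$, and let $g_L=\sqrt N(\psi-\ts)=\OP(1)$. The second and third derivatives of $\log\Z_{B_i}$ are cumulants of $S_{B_i}$, so they are $O(v^2)$ and $O(v^3)$ respectively. Taylor's formula gives $e_i(\psi)-e_i(\ts)=\OP(\varepsilon_L)$, and
\begin{equation}\label{eq:pilot}
\frac1N\sum_i\Sig_i(\psi)=\V_L+\OP(\varepsilon_L),\qquad\frac1{\sqrt N}\sum_i\{e_i(\psi)-e_i(\ts)\}=\V_Lg_L+\OP(\varepsilon_L).
\end{equation}
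Let $\bar T_i=m^{-1}\sum_{j\ge1}T_{ij}$, and define
\[
A_L'=\frac1{\sqrt N}\sum_i\{\bar T_i-e_i(\psi)\},\qquad U_L=\frac1{\sqrt N}\sum_i(T_{i0}-\bar T_i).
\]
By \eqref{eq:pilot},
\begin{equation}\label{eq:U}
U_L=A_L-A_L'-\V_Lg_L+\oP(1).
\end{equation}

Given $\G$, the vector $\V_L^{-1/2}A_L$ is a sum of independent centred terms of size $\OP(v/\sqrt N)=\oP(1)$, with identity covariance. So it converges in law to $\N_d(0,\Id)$. Given the data, $\V_L^{-1/2}A_L'$ is a sum of the same kind, with covariance $m^{-1}\{\Id+\oP(1)\}$. So its conditional law converges in probability to $\N_d(0,m^{-1}\Id)$. Since $A_L$ and $\V_L$ are functions of the data,
\begin{equation}\label{eq:joint}
\V_L^{-1/2}(A_L-A_L')\cvd\N_d\big(0,(1+m^{-1})\Id\big).
\end{equation}
In particular, $\V_L^{-1}U_L=\OP(1)$.

\textbf{Expansion of the NCE objective.} Direct differentiation gives
\[
\nabla\lNCE(\psi)=\frac m{m+1}\sqrt N\,U_L,\qquad-\nabla^2\lNCE(\psi)=\sum_i\frac1{(m+1)^2}\sum_{0\le j<j'\le m}(T_{ij}-T_{ij'})^{\otimes2}.
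\]
Given the data, the $J$ terms of the Hessian are independent and $O(v^2)$. Their sum thus differs from its conditional mean by $\OP(\sqrt J\,v^2)=\oP(N)$. This conditional mean is
\[
\frac m{(m+1)^2}\sum_i\Big[\{T_{i0}-e_i(\psi)\}^{\otimes2}+m\,\Sig_i(\psi)\Big].
\]
Replacing $e_i(\psi)$ by $e_i(\ts)$ changes it by $\OP(Jv\varepsilon_L)=\oP(N)$. Given $\G$, the matrices $\{T_{i0}-e_i(\ts)\}^{\otimes2}$ are independent and $O(v^2)$, with means $\Sig_{B_i}$. Their sum is therefore $N\V_L+\oP(N)$. Together with \eqref{eq:pilot}, this gives
\begin{equation}\label{eq:hess}
-N^{-1}\nabla^2\lNCE(\psi)=\frac m{m+1}\V_L+\oP(1).
\end{equation}

Each term of $\lNCE$ is an affine function minus the cumulant generating function of a law supported on vectors of size $O(v)$. Hence the third derivatives of $\lNCE$ are $O(Jv^3)=O(Nv^2)$ everywhere. It follows that \eqref{eq:hess} also holds at any point within distance $\OP(N^{-1/2})$ of $\psi$, and that, uniformly over $|t|\le M$,
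\[
\frac{m+1}m\Big\{\lNCE(\psi+t/\sqrt N)-\lNCE(\psi)\Big\}=t^TU_L-\tfrac12t^T\V_Lt+\oP(1).
\]
By Lemma \ref{lem:concave}, $\nce$ exists with probability tending to one, and
\begin{equation}\label{eq:step}
\V_L^{1/2}\big\{\sqrt N(\nce-\psi)-\V_L^{-1}U_L\big\}=\oP(1).
\end{equation}
Combining this with \eqref{eq:U}, we get
\begin{equation}\label{eq:ncelin}
\V_L^{1/2}\sqrt N(\nce-\ts)=\V_L^{-1/2}(A_L-A_L')+\oP(1).
\end{equation}

\textbf{Proof of Theorem \ref{thm:nce}.} By \eqref{eq:joint} and \eqref{eq:ncelin}, $\sqrt N(\nce-\ts)=\OP(1)$. By \eqref{eq:hess} at $\nce$, the Wald statistic equals
\[
\frac m{m+1}\big|\V_L^{-1/2}(A_L-A_L')\big|^2+\oP(1),
\]
which converges to $\chi^2_d$ by \eqref{eq:joint}. If $\ts$ is regular, then $\V_L\rightarrow\I$ in probability by Proposition \ref{prop:pressure} and Lemma \ref{lem:blocks}(ii), and the last claim follows from \eqref{eq:ncelin}. In that case, \eqref{eq:hess} also shows that the Newton step from $\psi$ is $N^{-1/2}\{\V_L^{-1}U_L+\oP(1)\}$, as asserted in Section \ref{sec:nce}.

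\textbf{Proof of Theorem \ref{thm:cmp}.} By Theorem \ref{thm:mle} and Lemma \ref{lem:blocks}(ii), $\sqrt N(\mle-\ts)=\I^{-1}A_L+\oP(1)$. Subtracting from \eqref{eq:ncelin} gives
\[
\sqrt N(\nce-\mle)=-\I^{-1}A_L'+\oP(1).
\]
The first two claims follow from the conditional limit of $A_L'$.

For the third, we have $\nabla\lIS(\psi)=\sqrt N\,U_L$ and
\[
-\nabla^2\lIS(\psi)=\sum_i\frac1{m^2}\sum_{1\le j<j'\le m}(T_{ij}-T_{ij'})^{\otimes2}.
\]
Given the data, this matrix has mean $\frac{m-1}m\sum_i\Sig_i(\psi)$. Its fluctuations, and the third derivatives of $\lIS$, are bounded exactly as above. Lemma \ref{lem:concave}, with $\mathbf H_L=\frac{m-1}m\V_L$, and \eqref{eq:step} then give
\[
\sqrt N(\mc-\psi)=\frac m{m-1}\V_L^{-1}U_L+\oP(1)=\frac m{m-1}\sqrt N(\nce-\psi)+\oP(1).
\]
This is the claimed identity, rearranged.

\subsection{Proofs of the propositions}

\textbf{Proposition \ref{prop:pressure}.} Let $\Z^0_B(\theta)$ be the normalising constant with free boundary. For a lattice model, it is obtained by keeping only the $s_x$ with $x+\{0,\ldots,r\}^k\subset B$. For a point process, it is obtained by deleting the points outside $B$. In both cases it does not depend on $Y$.

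Fix $b$, and keep only the blocks $B_i$ at distance greater than $r$ from $\Lambda^c$. We claim that, for every boundary condition and all $L\ge b$,
\begin{equation}\label{eq:tile}
\Big|\log\Z_\Lambda(\theta)-\sum_i\log\Z^0_{B_i}(\theta)\Big|\le c(\theta)\big(L^k/b+bL^{k-1}\big).
\end{equation}
For a lattice model, we have omitted $O(L^k/b+bL^{k-1})$ bounded terms, and $c(\theta)$ may be taken proportional to $|\theta|$.

For a point process, the part of the window outside the blocks has volume $\nu=O(L^k/b+bL^{k-1})$. Add the points of the blocks first. By the finite range property, they contribute the product of the free weights of the blocks. By local stability, each remaining point multiplies the weight by at most some constant $\gamma=\gamma(\theta)$. The remaining points are absent with probability $e^{-\nu}$. Thus $\Z_\Lambda/\prod_i\Z^0_{B_i}$ lies between $e^{-\nu}$ and $e^{(\gamma-1)\nu}$, and \eqref{eq:tile} follows.

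Let $z_b=(b+r)^{-k}\E[\log\Z^0_{\Lambda_b}(\theta)]$. It is finite, and depends only on the model and the law of $W$. By \eqref{eq:tile},
\[
\limsup_L\big|N^{-1}\E[\log\Z_\Lambda(\theta)]-z_b\big|\le c(\theta)/b.
\]
Hence $(z_b)$ is a Cauchy sequence, its limit $p(\theta)$ satisfies $|p(\theta)-z_b|\le c(\theta)/b$, and (H1) holds.

\textbf{Proposition \ref{prop:fail}.} Without covariates, $\log\Z^0_\Lambda(\theta)=(L+r)^kz_L$, and $\log\Z_\Lambda-\log\Z^0_\Lambda=O(L^{k-1})$. For $k=2$, the bound $|p-z_L|\le c(\theta)/L$ thus gives a constant $c$ such that $|\log\Z_\Lambda(\theta)-Np(\theta)|\le c\sqrt N$ for all $\theta$ near $\ts$.

By the ergodic theorem, $S_\Lambda/N$ converges in probability to $e=\E[s_0]$. Since $p$ is not differentiable at $\ts$, it has a subgradient $e'\ne e$ there. For $|t|\le M$ and $L$ large,
\[
\ell_L(\ts+t/\sqrt N)-\ell_L(\ts)\le\sqrt N\big\{t^T(S_\Lambda/N-e')+2c\big\}.
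\]
With probability tending to one, the right hand side is negative on the whole open set $\{t:|t|<M,\ t^T(e'-e)>2c+1\}$. So the probability that $\sqrt N(\mle-\ts)$ falls in this set tends to zero. For $M$ large the set is not empty, which rules out a non-degenerate Gaussian limit.

\textbf{Proposition \ref{prop:pilot}.} The existence of $a$ is part of Lemma \ref{lem:blocks}(i). The gradient of the objective at $\ts$ is $\sum_C\bar S_C$. If $C$ and $C'$ are separated, then $\bar S_{C'}$ is $\F_C$-measurable, so $\E[\bar S_C\bar S_{C'}^T]=0$. The terms are bounded, and each cube is separated from all but boundedly many others. Hence the gradient is $\OP(\sqrt N)$.

By the ergodic theorem, the Hessian at $\ts$ divided by $N$ converges in probability to $-(a+r)^k\I_a$. The third derivatives are $O(N)$. Lemma \ref{lem:concave} concludes the proof.

\end{document}
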